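# The cost of changing the weights in inertial forward–backward methods for vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inertial forward–backward scheme of Boţ and Grad for convex vector optimization confines each step to the current sublevel set and admits a new linear scalarization at every iteration. We ask how fast it can be made when these weights are imposed arbitrarily from outside. For $m\ge2$ objectives, the best worst-case bound on the merit function after $n$ steps, over all rules that extrapolate within the affine hull of the past iterates, has order $m\log n/n^2$ as $n\to\infty$. This order is attained by an explicit inertial rule that reads only the weights. Without a smooth term we also obtain the exact asymptotic constant. The order $\log n/n^2$ is optimal for every solid pointed closed convex ordering cone of finite dimension at least two. By contrast, no sequence of inertial parameters in $[0,1]$ fixed in advance improves on the order $1/n$, and the worst-case error with the FISTA parameters decays more slowly than every power of $n$.

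**Keywords:** vector optimization; inertial forward–backward algorithms; variable scalarization; acceleration; lower complexity bounds

## 1. Introduction and preliminaries

In this paper we determine how much of Nesterov's acceleration survives when a convex vector optimization problem is scalarized differently at each iteration. The proximal method of Bonnel, Iusem and Svaiter [1] and its inertial forward–backward extensions by Boţ and Grad [2] allow such changes, the steps being held together by the requirement that the objective vector never increases. The choice of the weights can therefore be left, for instance, to a decision maker who revises them while watching the iterates. However, the rate $O(1/n)$ in [2, Theorem 2.2] and the accelerated rate indicated in [2, Remark 15] concern constant weights. Variable ones are covered in [2, Remark 12] only without inertia and under an additional monotonicity hypothesis. What can be guaranteed if nothing at all is assumed about the weights?

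For $m\ge2$ objectives the answer has three parts. In Section 2 we compute the inertial parameters from the accumulated weights and obtain the rate $O(m\log n/n^2)$, together with weak convergence of the iterates under the usual completeness hypothesis. In Section 3 we show that no extrapolation within the affine hull of the past iterates can remove the factor $m$ or the logarithm, even if all weights are announced beforehand. These bounds agree up to absolute constants in all parameters. In Section 4 we prove that inertial parameters prescribed in $[0,1]$ give no worst-case acceleration. We also treat other ordering cones.

The accelerated multiobjective methods of Tanabe, Fukuda and Yamashita [3] and Sonntag and Peitz [4], see Huang [5] for recent refinements, have the rate $O(1/n^2)$. There the weights are determined by the subproblems and cannot be prescribed. The lower bounds of Sampaio [6] concern Pareto stationarity and are derived from scalar hard instances. We know of no earlier accelerated rate for arbitrary weights, nor of a lower bound exhibiting the logarithm.

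Several of our tools come from scalar optimization. The energy below extends those of Güler [7] and Beck and Teboulle [8], with the accumulated step size replaced by an element of the dual cone, and the doubled step $\omega=2$ is that of Güler's second method. The convergence of the iterates is obtained by the argument of Jang and Ryu [9] and Boţ, Fadili and Nguyen [10]. Controlling a sum by a log-determinant is familiar from online learning [11]. The hard instance in Section 3 builds on the classical max-type functions that reveal one coordinate per step, see [12] and, for proximal steps, [13,14].

Let $X$ be a real Hilbert space and $Y\neq\{0\}$ a real Banach space ordered by a pointed closed convex cone $C$. We write $y\le_C y'$ if $y'-y\in C$ and attach a greatest element $\infty_C$ to $Y$. We assume $\operatorname{int}C\ne\emptyset$ and fix $e\in\operatorname{int}C$. The *weights* are the elements of the weak\*-compact base
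$$B=\{z^*\in C^*:\langle z^*,e\rangle=1\}$$
of the dual cone $C^*$. For $C=\mathbb R^m_+$ and $e=(1,\dots,1)$ this is the unit simplex. We put $[t]_+=\max\{t,0\}$ and $(z^*F)=\langle z^*,F(\cdot)\rangle$, with $\langle z^*,\infty_C\rangle=+\infty$.

Consider the problem
$$(VP)\qquad \operatorname*{WMin}_{x\in X}H(x),\qquad H=F+G,$$
under the following standing hypotheses. The function $F:X\to Y$ is $C$-convex and Fréchet differentiable, and $G:X\to Y\cup\{\infty_C\}$ is proper and $C$-convex. For every $z^*\in B$, the gradient $\nabla(z^*F)$ is $L$-Lipschitz continuous, where $L>0$, and $(z^*G)$ is lower semicontinuous. A point $\bar x\in\operatorname{dom}G$ is *weakly efficient* if no $x$ satisfies $H(x)\in H(\bar x)-\operatorname{int}C$.

Starting from $x_0\in\operatorname{dom}G$, all methods considered here perform, for a weight $z_n^*\in B$ and an extrapolated point $y_n\in X$, the step
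$$x_n=\operatorname*{argmin}_{x\in\Omega_{n-1}}\Big\{\langle z_n^*,G(x)\rangle+\frac L2\Big\|x-y_n+\frac1L\nabla(z_n^*F)(y_n)\Big\|^2\Big\},\qquad n\ge1,\tag{1}$$
where $\Omega_n=\{x\in X:H(x)\le_CH(x_n)\}$. The sets $\Omega_n$ are nonempty, closed, convex and decreasing, so (1) has a unique solution. Up to the indexing and the normalization of the weights, (1) is Step 3 of [2, Algorithm 3], solved by scalarizing with $z_n^*$ as in the proofs there.

Given $R,\Delta>0$, we measure the error of $x\in\operatorname{dom}G$ by
$$\mathcal U(x)=\sup\big\{\gamma:\ H(\tilde x)+\gamma e\le_CH(x)\text{ for some }\tilde x\text{ with }\|\tilde x-x_0\|\le R,\ H(x_0)\le_CH(\tilde x)+\Delta e\big\}.$$
Suppose that all $\tilde x\in\Omega_0$ satisfy the last two restrictions. Then on $\Omega_0$ the function $\mathcal U$ is nonnegative and vanishes exactly at the weakly efficient points. For $C=\mathbb R^m_+$ and $e=(1,\dots,1)$ it coincides there with the merit function $\sup_{\tilde x}\min_i(H_i(x)-H_i(\tilde x))$ used in [3,5]. The quantity governing our results is
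$$\Gamma_n(\nu)=LR^2\min\Big\{\frac1n,\ \frac{\nu}{n^2}\log\Big(1+\frac{n^2\Delta}{\nu LR^2}\Big)\Big\}.$$

We need the following standard estimate.

**Lemma 1.1:** *Let $\omega=1$, or let $F\equiv0$ and $\omega=2$. Then, for all $x\in\Omega_{n-1}$,*
$$\langle z_n^*,H(x_n)-H(x)\rangle\le\frac L{2\omega}\big(\|x-y_n\|^2-\|x-y_n-\omega(x_n-y_n)\|^2\big).$$

**Proof:** Put $f=(z_n^*F)$ and $d=x_n-y_n$. The optimality condition for (1) gives
$$\langle z_n^*,G(x_n)-G(x)\rangle\le\langle\nabla f(y_n)+Ld,x-x_n\rangle.$$
Convexity and the descent lemma give
$$f(x_n)-f(x)\le\langle\nabla f(y_n),x_n-x\rangle+\tfrac{(2-\omega)L}2\|d\|^2.$$
The two right-hand sides add up to $L\langle d,x-y_n\rangle-\frac{\omega L}2\|d\|^2$, which is the asserted bound. □

## 2. Inertial forward–backward algorithm adapted to the weights

The method below keeps in $Z_n\in C^*$ a record of the weights used so far. The parameter $t_n$ may be large only if the new weight is already well represented in this record.

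**Algorithm 1:** *Choose $x_0\in\operatorname{dom}G$, $Z_0\in C^*$ and $\omega$ as in Lemma 1.1, and put $u_0=x_0$. For $n=1,2,\dots$*

1. *receive $z_n^*\in B$;*
2. *choose $t_n\ge1$ such that $Z_{n-1}-t_n(t_n-1)z_n^*\in C^*$;*
3. *put $y_n=x_{n-1}+(u_{n-1}-x_{n-1})/t_n$ and compute $x_n$ by (1);*
4. *put $u_n=u_{n-1}+\omega t_n(x_n-y_n)$ and $Z_n=Z_{n-1}+t_nz_n^*$.*

We denote $S_n=\langle Z_n,e\rangle=S_0+t_1+\dots+t_n\ge n$. For $Z\in C^*$ and $z^*\in B$ let
$$s(Z,z^*)=\max\{s\ge0:Z-sz^*\in C^*\}\le\langle Z,e\rangle.$$
The largest admissible choice in Step 2 is
$$t_n=\tfrac12\Big(1+\sqrt{1+4s(Z_{n-1},z_n^*)}\Big).\tag{2}$$
For $C=\mathbb R^m_+$ one simply has $s(Z,z^*)=\min\{Z_i/z_i^*:z_i^*>0\}$.

**Remark 1:** One always has $y_n\in\operatorname{aff}\{x_0,\dots,x_{n-1}\}$. For $\omega=1$ one gets $u_n=x_{n-1}+t_n(x_n-x_{n-1})$, hence
$$y_{n+1}=x_n+\beta_{n+1}(x_n-x_{n-1}),\qquad\beta_{n+1}=(t_n-1)/t_{n+1}.$$
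This is the iteration of [2, Algorithm 3] with new inertial parameters. For constant weights and $Z_0=0$, rule (2) is the FISTA rule. In general $t_n$ drops when a rarely used weight arrives, and $\beta_n$ may then exceed $1$.

**Theorem 2.1:** *Let $(x_n)_n$ be generated by Algorithm 1 with arbitrary weights.*

*(a) For all $n\ge1$ and $\tilde x\in\Omega_n$,*
$$\langle Z_n,H(x_n)-H(\tilde x)\rangle\le\frac L{2\omega}\|x_0-\tilde x\|^2+\langle Z_0,H(x_0)-H(\tilde x)\rangle.\tag{3}$$
*Consequently,*
$$\mathcal U(x_n)\le\frac1{S_n}\Big(\frac{LR^2}{2\omega}+S_0\Delta\Big).\tag{4}$$

*(b) If $\Omega=\bigcap_n\Omega_n\ne\emptyset$, then $(x_n)_n$ converges weakly to a weakly efficient solution of $(VP)$. Otherwise $\|x_n\|\to+\infty$.*

**Proof:** (a) Fix $N$ and $\tilde x\in\Omega_N$. Put $w_n=H(x_n)-H(\tilde x)$ and
$$E_n(\tilde x)=\langle Z_n,w_n\rangle+\frac L{2\omega}\|u_n-\tilde x\|^2.$$
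For $1\le n\le N$ the point $x=(1-1/t_n)x_{n-1}+\tilde x/t_n$ lies in $\Omega_{n-1}$ and satisfies
$$x-y_n=\frac{\tilde x-u_{n-1}}{t_n},\qquad x-y_n-\omega(x_n-y_n)=\frac{\tilde x-u_n}{t_n}.$$
Lemma 1.1 and the convexity of $(z_n^*H)$ yield
$$t_n^2\langle z_n^*,w_n\rangle-t_n(t_n-1)\langle z_n^*,w_{n-1}\rangle\le\frac L{2\omega}\big(\|u_{n-1}-\tilde x\|^2-\|u_n-\tilde x\|^2\big).$$
Since $w_n\le_Cw_{n-1}$, Step 2 gives
$$\langle Z_{n-1}-t_n(t_n-1)z_n^*,\,w_n-w_{n-1}\rangle\le0.$$
The sum of these inequalities reads $E_n(\tilde x)\le E_{n-1}(\tilde x)$, which proves (3). If $H(\tilde x)+\gamma e\le_CH(x_n)$ with $\gamma>0$, then $\tilde x\in\Omega_n$ and the left-hand side of (3) is at least $\gamma S_n$. This proves (4).

(b) The sets $\Omega_n$ are weakly closed, so all weak sequential cluster points lie in $\Omega$. This settles the case $\Omega=\emptyset$.

Let $\Omega\ne\emptyset$. For each $a\in\Omega$ the sequence $(E_n(a))_n$ is nonnegative and nonincreasing, and it follows that $(u_n)_n$ is bounded. So is $(x_n)_n$, because
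$$x_n=\Big(1-\frac1{t_n}\Big)x_{n-1}+\frac1{t_n}\Big(\Big(1-\frac1\omega\Big)u_{n-1}+\frac1\omega u_n\Big).\tag{5}$$
Let $a,b$ be weak sequential cluster points. Then the sequence
$$E_n(a)-E_n(b)=\langle Z_n,H(b)-H(a)\rangle+\frac L\omega\langle u_n,b-a\rangle+\frac L{2\omega}\big(\|a\|^2-\|b\|^2\big)$$
converges. Its first term converges too. Indeed, $H(x_n)-H(a)$ and $H(x_n)-H(b)$ lie in $C$, whence
$$\sum_{k=1}^nt_k|\langle z_k^*,H(b)-H(a)\rangle|\le\langle Z_n,2H(x_n)-H(a)-H(b)\rangle\le E_0(a)+E_0(b).$$
Thus $\langle u_n,b-a\rangle$ has a limit $\lambda$.

By (5), $\eta_n=\langle x_n,b-a\rangle-\lambda$ satisfies $\eta_n=(1-1/t_n)\eta_{n-1}+\varepsilon_n/t_n$ with $\varepsilon_n\to0$. Hence, for $n>k$,
$$|\eta_n|\le\sup_{j>k}|\varepsilon_j|+|\eta_k|\prod_{j=k+1}^n(1-1/t_j).$$
Step 2 implies $t_n^2\le S_n$, so $\sqrt{S_n}-\sqrt{S_{n-1}}\le1$ and $t_n\le\sqrt{S_0}+n$. The product therefore tends to zero and $\eta_n\to0$. This gives $\langle a,b-a\rangle=\langle b,b-a\rangle$, that is $a=b$.

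Thus $x_n\rightharpoonup\bar x\in\Omega$. If $\bar x$ were not weakly efficient, there would be $\tilde x$ and $\gamma>0$ with $H(\tilde x)+\gamma e\le_CH(\bar x)$. Then (3) would give $\gamma n\le E_0(\tilde x)$ for all $n$, which is impossible. □

**Remark 2:** The $C$-completeness hypothesis of [1,2] implies $\Omega\neq\emptyset$. For $Z_0=0$, $\omega=1$ and $t_n\equiv1$ one obtains the non-inertial method, and (4) gives $\mathcal U(x_n)\le LR^2/(2n)$ for every cone and all weights.

It remains to show that no sequence of weights can keep the numbers (2) small for long. For this we introduce a function that grows by a large factor whenever $t_n$ is small.

**Definition 2.1:** Let $\operatorname{int}C^*\ne\emptyset$. A function $D:\operatorname{int}C^*\to(0,+\infty)$ is a *determinant of degree $\nu$* if it is positively homogeneous of degree $\nu$, attains its maximum over $B\cap\operatorname{int}C^*$ at some point $\bar z^*$, and satisfies
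$$D(Z+tz^*)\ge\Big(1+\frac t{s(Z,z^*)}\Big)D(Z)\qquad\forall Z\in\operatorname{int}C^*,\ z^*\in B,\ t\ge0.\tag{6}$$

Taking $Z=z^*=\bar z^*$ shows that $\nu\ge1$. Below, $\mathcal S^m_+$ is the cone of positive semidefinite symmetric $m\times m$ matrices. By a *Lorentz cone* we mean $\{(a,v)\in\mathbb R\times W:a\ge\|v\|\}$ with $e=(1,0)$, where $W\neq\{0\}$ is any Hilbert space.

**Lemma 2.1:** *There is a determinant of degree $m$ for $\mathbb R^m_+$ and $\mathcal S^m_+$, of degree $2$ for a Lorentz cone, and of degree $\dim Y$ for any $C$ when $\dim Y<+\infty$.*

**Proof:** Write $s=s(Z,z^*)$. For $\mathcal S_+^m$ take $D=\det$. Then $D(Z+tz^*)=D(Z)\prod_i(1+t\mu_i)$, where the $\mu_i\ge0$ are the eigenvalues of $Z^{-1/2}z^*Z^{-1/2}$ and $\max_i\mu_i=1/s$. This gives (6). The maximum over the compact set $B$ is attained in $\operatorname{int}C^*$, since $D$ vanishes on the boundary. Restricting to diagonal matrices settles $\mathbb R^m_+$.

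For a Lorentz cone take $D(a,v)=a^2-\|v\|^2$ and $\bar z^*=(1,0)$. The polynomial $t\mapsto D(Z+tz^*)$ vanishes at $-s$, so it equals $D(Z)(1+t/s)(1+\mu t)$ with $\mu=sD(z^*)/D(Z)\ge0$.

If $\dim Y<+\infty$, take $D=1/\varphi$, where $\varphi(Z)=\int_C\exp(-\langle Z,c\rangle)\,dc$ is the classical characteristic function (cf. [15]). It is homogeneous of degree $-\dim Y$, lower semicontinuous on $C^*$, finite in the interior and infinite on the boundary. Hence $\bar z^*$ exists.

The boundary point $A=Z-sz^*$ of $C^*$ vanishes at some $c_0\in C\setminus\{0\}$. As $\langle Z,c_0\rangle>0$, we may assume $\langle z^*,c_0\rangle=1$. For $v\in\ker z^*$ one has $\{\tau\in\mathbb R:v+\tau c_0\in C\}=[\tau(v),+\infty)$ for some $\tau(v)\in[0,+\infty]$. By Fubini's theorem, with a suitably normalized Lebesgue measure on $\ker z^*$,
$$r\,\varphi(A+rz^*)=\int_{\ker z^*}\exp\big(-\langle A,v\rangle-r\tau(v)\big)\,dv\qquad\forall r>0.$$
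This is nonincreasing in $r$. Comparing $r=s$ with $r=s+t$ gives (6). □

**Theorem 2.2:** *Suppose that there is a determinant of degree $\nu$. Run Algorithm 1 with rule (2) and $Z_0=\sigma\bar z^*$, where $\sigma>0$. Then, for arbitrary weights and all $n\ge1$,*
$$\mathcal U(x_n)\le\Big(\frac{LR^2}{2\omega}+\sigma\Delta\Big)\min\Big\{\frac1n,\ \frac\nu{n^2}\log\Big(1+\frac{n^2}{\nu\sigma}\Big)\Big\}.\tag{7}$$
*In particular, $\mathcal U(x_n)\le\frac32\Gamma_n(\nu)$ for $\sigma=LR^2/\Delta$. Moreover, as $n\to+\infty$,*
$$\mathcal U(x_n)\le(\nu-1+o(1))\Big(\frac{LR^2}\omega+2\sigma\Delta\Big)\frac{\log n}{n^2},\tag{8}$$
*where the term $o(1)$ depends only on $n$, $\nu$ and $\sigma$.*

**Proof:** All $Z_j$ lie in $\operatorname{int}C^*$, so $s(Z_{j-1},z_j^*)=t_j(t_j-1)>0$. By (6),
$$\log\frac{D(Z_j)}{D(Z_{j-1})}\ge\log\frac{t_j}{t_j-1}\ge\frac1{t_j}.$$
We also have
$$\frac{S_k}\sigma\le\frac{D(Z_k)}{D(Z_0)}\le\Big(\frac{S_k}\sigma\Big)^\nu\qquad\forall k\ge0.$$
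The right inequality holds because $Z_k/S_k\in B$. For $k\geq1$, the left one follows from (6) with $Z=Z_0$, $t=S_k-\sigma$ and $z^*=(Z_k-Z_0)/t$, since $s(Z_0,z^*)\le\sigma$. The Cauchy–Schwarz inequality now yields, for $0\le k<n$,
$$(n-k)^2\le\sum_{j=k+1}^nt_j\sum_{j=k+1}^n\frac1{t_j}\le(S_n-S_k)\Big(\nu\log\frac{S_n}\sigma-\log\frac{S_k}\sigma\Big).\tag{9}$$

Take $k=0$ and put $q=n^2/(\nu\sigma)$ and $r=S_n/\sigma-1$, so that $q\le r\log(1+r)$. If $r\le q$, then $r\ge q/\log(1+q)$. If $r>q$, then $1+r>1+q\ge q/\log(1+q)$. In both cases
$$S_n\ge\frac{n^2}{\nu\log(1+n^2/(\nu\sigma))}.\tag{10}$$
Together with $S_n\ge n$ and (4), this proves (7).

For large $n$ take $k=\lfloor n/\log n\rfloor$. By (10), $\log S_k\ge(2-o(1))\log n$. If $S_n\le n^2$, then (9) gives
$$\frac1{S_n}\le(2\nu-2+o(1))\frac{\log n}{n^2}.$$
If $S_n>n^2$, such an estimate is trivial. Now (8) follows from (4). □

**Remark 3:** The method needs neither $R$ nor $\Delta$, nor the number of steps, since every fixed $\sigma>0$ gives the order $\log n/n^2$.

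## 3. A matching lower bound

We first describe how $m$ scalar objectives can be placed inside a general ordered space.

**Definition 3.1:** A *frame of size $m$* consists of $c_0,\dots,c_{m-1}\in C$ and $\zeta_0^*,\dots,\zeta_{m-1}^*\in B$ such that $\sum_ic_i=e$ and $\langle\zeta_i^*,c_j\rangle=\delta_{ij}$.

**Lemma 3.1:** *If $\dim Y\ge2$, there is a frame of size $2$. The cones $\mathbb R_+^m$ and $\mathcal S^m_+$ have frames of size $m$. The cone of nonnegative functions in $\mathcal C[0,1]$, with $e\equiv1$, has frames of every size.*

**Proof:** Take $y\notin\mathbb Re$. Let the minimum $a$ and the maximum $b$ of $\langle\cdot,y\rangle$ on $B$ be attained at $\zeta_0^*$ and $\zeta_1^*$. Then $y-ae\in C$ and $be-y\in C$, so $a<b$ because $C$ is pointed. Put $c_1=(y-ae)/(b-a)$ and $c_0=e-c_1$. For the other assertions use, respectively, the coordinate decomposition of $e$, its spectral decomposition, and piecewise linear hat functions together with point evaluations. □

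Given a frame and continuous convex functions $g_0,\dots,g_{m-1}$, let $G=\sum_ig_ic_i$ on a nonempty closed convex set and $G=\infty_C$ elsewhere. With $F\equiv0$ the standing hypotheses hold. On $\operatorname{dom}G$ one has $(\zeta_i^*G)=g_i$, and $G(x)\le_CG(x')$ if and only if $g_i(x)\le g_i(x')$ for all $i$.

In the next construction the weights let the other objectives block the only descent direction of $g_0$. A large objective can do this with a tiny weight, and a tiny weight makes it decrease slowly. Each of them thus passes through logarithmically many orders of magnitude before it is used up.

**Theorem 3.1:** *Suppose that there is a frame of size $m\ge2$. Let $N\ge1$ and $b=\lceil N/(m-1)\rceil$, and let $\gamma>0$ satisfy*
$$\theta:=1-\frac{4\gamma(N+1)}{LR^2}>0,\qquad\gamma\le\Delta\theta^b.\tag{11}$$
*Then there are a problem $(VP)$ on $\mathbb R^{N+1}$ with $F\equiv0$, a point $x_0$ and weights $z_1^*,\dots,z_N^*$ such that $\mathcal U(x_N)\ge\gamma$ for every sequence generated by (1) with $y_n\in\operatorname{aff}\{x_0,\dots,x_{n-1}\}$.*

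*Condition (11) holds for $\gamma=\Gamma_N(m)/64$. For fixed $m,L,R,\Delta$ and $\eta\in(0,1)$, it holds for all large $N$ with*
$$\gamma=(1-\eta)\frac{(m-1)LR^2\log N}{2N^2}.$$

**Proof:** Split $\{1,\dots,N\}$ into consecutive, possibly empty, blocks $I_1,\dots,I_{m-1}$ of at most $b$ elements each, and define $i(j)$ by $j\in I_{i(j)}$. If $j$ has $r$ predecessors in its block, put $a_j=\Delta\theta^r$. Then $\gamma\le\theta a_j<a_j\le\Delta$.

Let $\rho=R/\sqrt{N+1}$. For $x=(\xi^0,\dots,\xi^N)$ define
$$g_0(x)=\gamma\Big|1-\frac{\xi^0}\rho\Big|,\qquad h_j(x)=a_j\Big(1+\frac{|\xi^0|-2\xi^j}\rho\Big),\qquad g_i=\max\big(\{g_0\}\cup\{h_j:j\in I_i\}\big)\quad(i\ge1).$$
Take $G=\sum_ig_ic_i$, $x_0=0$ and
$$z_n^*=(1-\varepsilon_n)\zeta_0^*+\varepsilon_n\zeta^*_{i(n)},\qquad\varepsilon_n=\gamma/a_n\in(0,1).$$
The point $\tilde x=(\rho,\dots,\rho)$ satisfies $\|\tilde x\|=R$ and $G(\tilde x)=0$, while $G(x_0)\le_C\Delta e$. Moreover, $\gamma e\le_CG(x)$ whenever $\xi^0=0$. It therefore suffices to prove by induction that
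$$x_n\in X_n:=\{x:\xi^0=0,\ \xi^j=0\ \forall j>n\},\qquad n=0,\dots,N.$$

Assume this up to $n-1$, so that $x_{n-1},y_n\in X_{n-1}$. Let $\hat x$ be the minimizer of
$$\psi(x)=(1-\varepsilon_n)g_0(x)+\varepsilon_n\max_{j\in I_{i(n)},\,j\le n}h_j(x)+\frac L2\|x-y_n\|^2$$
over the set $M=\{x:h_j(x)\le g_{i(j)}(x_{n-1})\ \forall j\le n\}$. Note that $M\supseteq\Omega_{n-1}$ and that $\psi$ is a minorant of the objective in (1). We examine the coordinates of $\hat x$.

The coordinates $\xi^j$ with $j>n$ occur only in the last term of $\psi$, so they vanish at $\hat x$.

Replacing a nonzero $\xi^0$ by $0$ preserves membership in $M$. It raises the first term of $\psi$ by at most $\gamma|\xi^0|/\rho$. It lowers the second by at least $\varepsilon_na_n|\xi^0|/\rho=\gamma|\xi^0|/\rho$, because $a_j\ge a_n$ for the indices involved, and it strictly lowers the third. Hence $\hat\xi^0=0$.

Suppose that $\hat\xi^n>\delta:=2\gamma/(L\rho)$, and replace $\hat\xi^n$ by $\delta$. The new point lies in $M$, since $h_n$ is there at most $a_n=h_n(x_{n-1})$. The second term of $\psi$ rises by at most $(2\gamma/\rho)(\hat\xi^n-\delta)=L\delta(\hat\xi^n-\delta)$. The third falls by the larger amount $\frac L2((\hat\xi^n)^2-\delta^2)$, a contradiction. Hence $\hat\xi^n\le\delta$.

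It follows that $h_n(\hat x)\ge a_n(1-2\delta/\rho)=\theta a_n$. This is at least $\gamma=g_0(\hat x)$, and at least $a_j=h_j(\hat x)$ for all $j\in I_{i(n)}$ with $j>n$. So $\psi$ agrees at $\hat x$ with the objective in (1). Furthermore $\hat x\in\Omega_{n-1}$, because $\hat x\in M$ and the functions $g_0$ and $h_j$, $j>n$, have the same values at $\hat x$ and $x_{n-1}$. Consequently $x_n=\hat x\in X_n$.

It remains to verify (11) for the two values of $\gamma$. Let $\gamma=\Gamma_N(m)/64$ and $r=N^2\Delta/(mLR^2)$. Then
$$1-\theta\le\frac18\min\Big\{1,\frac mN\log(1+r)\Big\},\qquad b\le1+\frac{2N}m,$$
and so
$$\theta^b\ge\exp(-2(1-\theta)b)\ge\exp(-1/4)\,(1+r)^{-1/2}.$$
On the other hand,
$$\gamma\le\frac{\Delta\log(1+r)}{64r}\le\frac\Delta{64}(1+r)^{-1/2},$$
which gives (11). For the second value one has $\theta\to1$, $\theta^b=N^{-2(1-\eta)+o(1)}$ and $\gamma=N^{-2+o(1)}$. □

Fix $C,e,L,R,\Delta$. For a rule selecting $y_n\in\operatorname{aff}\{x_0,\dots,x_{n-1}\}$, consider the supremum of $\mathcal U(x_N)$ over all Hilbert spaces $X$, problems, starting points and weights. Let $V_N$ be the infimum of this quantity over all rules, and define $V_N^0$ in the same way for problems with $F\equiv0$. The next statement holds both if the rules may use all the data, including the future weights, and if the coefficients of $y_n$ may depend only on $z_1^*,\dots,z_n^*$.

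**Corollary 3.1:** *(a) Let $C$ be $\mathbb R^m_+$ or $\mathcal S^m_+$ with $m\ge2$, or let $C$ be a Lorentz cone and $m=2$. Then*
$$\tfrac1{64}\Gamma_N(m)\le V_N^0\le V_N\le\tfrac32\Gamma_N(m)\qquad\forall N\ge1,$$
*and*
$$\lim_{N\to+\infty}\frac{N^2V_N^0}{\log N}=\frac{m-1}2LR^2,\qquad\limsup_{N\to+\infty}\frac{N^2V_N}{\log N}\le(m-1)LR^2.$$

*(b) If $2\le\dim Y<+\infty$, then $V_N=\Theta(\log N/N^2)$.*

*(c) For the nonnegative cone of $\mathcal C[0,1]$ with $e\equiv1$, one has $V_N=\Theta(1/N)$.*

**Proof:** The lower bounds follow from Lemma 3.1 and Theorem 3.1. In (c) one lets $m\to+\infty$, so that $\Gamma_N(m)\to\min\{LR^2/N,\Delta\}$. The upper bounds in (a) and (b) follow from Lemma 2.1 and Theorem 2.2. For the limits use (8) with $\omega=2$ and $\omega=1$, respectively, and then let $\sigma\to0$. The upper bound in (c) is Remark 2. □

**Remark 4:** For $m=2$ the weights in the proof of Theorem 3.1 move monotonically along a segment, so the logarithm is not caused by oscillation. The dependence on $\Delta$, which is absent for constant weights, cannot be avoided either: for fixed $N$ and large $\Delta$ one has $\Gamma_N(m)=LR^2/N$.

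## 4. Inertial parameters fixed in advance

In [2] the inertial parameters are selected before the iteration starts. We show that, if they lie in $[0,1]$ and ignore the weights, a few isolated changes of the weight destroy the acceleration. Each change gives the iterates a push. The inertia carries them far along a level set of the other objective, and the way back is slow.

**Theorem 4.1:** *Let $\dim Y\ge2$, $\Delta\ge LR^2$ and $(\beta_n)_n\subseteq[0,1]$. Consider (1) with*
$$y_n=x_{n-1}+\beta_n(x_{n-1}-x_{n-2}),\qquad x_{-1}=x_0.$$

*(a) For every $N\ge1$ there are a problem with $\dim X<+\infty$ and $F\equiv0$, a starting point, and weights taking at most two values, the second at most $\log_{16}N$ times, such that*
$$\mathcal U(x_N)\ge\frac{LR^2}{3000N}.$$

*(b) Suppose in addition that $\beta_n\ge1-\alpha/n$ for some $\alpha>0$ and all $n$. For every $\varepsilon>0$ there is $c=c(\alpha,\varepsilon)>0$ such that, for every $N$, data of the same kind can be chosen with $\mathcal U(x_N)\ge cLR^2N^{-\varepsilon}$.*

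**Proof:** We may assume $L=R=1$, the general case being obtained by passing to $LR^2G(\cdot/R)$. Fix a frame of size $2$ and an integer $q\ge16$.

*Choice of the switching times.* Put
$$P(k,n)=\sum_{j=k}^n\ \prod_{i=k+1}^j\beta_i,$$
which is zero for $n<k$. This is the displacement caused up to step $n$ by a unit push at step $k$. It is nondecreasing in $n$, and
$$P(k,n)\le P(k,n-1)+1,\qquad P(k,n)\le P(k,j)+P(j+1,n)\quad(k\le j\le n).\tag{12}$$

Let $n_0=0$. For $l\ge1$ let $n_l$ be the least $n\le N$ such that $P(k,n)\ge q^l$ for some $k\in(n_{l-1},n]$, and let $k_l$ be such a $k$. Let $J\ge0$ be the last index for which $n_l$ exists, so that $q^J\le N$. Put $n_{J+1}=N$, $k_{J+1}=N+1$ and $k_0=0$.

By minimality and (12), $P(k,n)\le q^l+1$ whenever $n_{l-1}<k\le n\le n_l$ and $1\le l\le J+1$. Using (12) again, $P(k,n_l)\le\sum_{i=1}^l(q^i+1)\le2q^l$ for all $k\geq1$. Define
$$K_l=2^{-l-2},\qquad\rho_l=K_lq^l,\qquad Q_l=\sum_{k=1}^{n_{l+1}}P(k,n_{l+1}),\qquad A=\sum_{l=0}^J\frac{Q_l}{\rho_l^2},\qquad\gamma=\frac1{2A}.$$
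Then
$$16\le A\le32q\sum_{l=0}^Jn_{l+1}(4/q)^l.\tag{13}$$

*The problem.* Write $x=(\xi^0,\dots,\xi^{J+1},p^1,\dots,p^{J+1})$ and put
$$\lambda(x)=\max_{0\le l\le J+1}\frac{\xi^l}{\rho_l},\qquad h_l(x)=-K_l(p^l+\xi^l),\qquad g_0=\gamma\lambda,\qquad g_1=\max\{0,h_1,\dots,h_{J+1}\}.$$
Let $G=g_0c_0+g_1c_1$ on $\{x:\xi^l\ge0\ \forall l\}$ and $G=\infty_C$ elsewhere. The starting point has $\xi_0^0=\rho_0=1/4$ and, for $l\ge1$, $\xi_0^l=0$ and $p_0^l=-4K_l$. Then $\|x_0\|<1$, $G(0)=0$ and $G(x_0)\le_Ce$, so
$$\mathcal U(x_N)\ge\min\{g_0(x_N),g_1(x_N)\}.\tag{14}$$
The weight is $\zeta_1^*$ at the steps $k_1,\dots,k_J$ and $\zeta_0^*$ at all others.

*An auxiliary recursion.* We first define $x_1,\dots,x_N$ by a simpler rule, and show afterwards that it agrees with (1). Write $\lambda_n=\lambda(x_n)$. Let $x_n$ minimize $\phi_n(x)+\frac12\|x-y_n\|^2$ subject to $0\le\xi^l\le\rho_l\lambda_{n-1}$ for all $l$, where $\phi_n=h_l$ if $n=k_l$ and $\phi_n=g_0$ otherwise. Then $1=\lambda_0\ge\lambda_1\ge\cdots$.

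The optimality conditions give $p_n^l=K_l(P(k_l,n)-4)$. They also show that $\xi_n^l$ is the projection onto $[0,\rho_l\lambda_{n-1}]$ of
$$\xi_{n-1}^l+\beta_n(\xi_{n-1}^l-\xi_{n-2}^l)+K_l\mathbf 1_{\{n=k_l\}}-\mu_n^l,\tag{15}$$
where $0\le\mu_n^l\le\gamma/\rho_l$, and $\mu_n^l=0$ if $\xi_n^l<\rho_l\lambda_n$. Since this interval contains $\xi^l_{n-1}$, the numbers $d_n^l=[\xi_{n-1}^l-\xi_n^l]_+$ satisfy $d_n^l\le\beta_nd_{n-1}^l+\gamma/\rho_l$, with $d_0^l=0$. Therefore
$$\sum_{n=1}^{n_{l+1}}d_n^l\le\frac{\gamma Q_l}{\rho_l},\qquad0\le l\le J.\tag{16}$$

Let $j_l$ be the first $n\in\{0,\dots,N\}$ with $\xi_n^l=\rho_l\lambda_n$, and $j_l=+\infty$ if there is none. Thus $j_0=0$. For $l\ge1$, induction on $n$ in (15) gives
$$\xi_n^l=K_lP(k_l,n)\ \text{ for }n<j_l,\qquad\xi_n^l\le K_lP(k_l,n)\ \text{ for }n=j_l.\tag{17}$$
For $1\le l\le J$ we have $K_lP(k_l,n_l)\ge\rho_l\ge\rho_l\lambda_{n_l}$, so (17) forces $j_l\le n_l$. By (16), for $0\le l\le J$,
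$$\rho_l\lambda_{n_{l+1}}\ge\xi^l_{n_{l+1}}\ge\xi^l_{j_l}-\frac{\gamma Q_l}{\rho_l}\ge\rho_l\lambda_{n_l}-\frac{\gamma Q_l}{\rho_l}.$$
Dividing by $\rho_l$ and summing over $l$, we obtain
$$\lambda_N\ge1-\gamma A=\tfrac12.\tag{18}$$

*Agreement with (1).* For $1\le l\le J+1$ and $0\le n\le N$ one has
$$[h_l(x_n)]_+=K_l^2\,[4-2P(k_l,n)]_+.\tag{19}$$
For $n<j_l$ this follows from (17). For $n\ge j_l$, (17) and (18) give $P(k_l,n)\ge q^l/2\ge8$. Then $p_n^l>0$ and both sides vanish.

By (19), $g_1(x_n)$ is nonincreasing in $n$, as is $g_0(x_n)$. Thus $x_n$ lies in $\Omega_{n-1}$, which is a subset of the feasible set of the auxiliary problem. Hence $x_n$ solves (1) whenever the weight is $\zeta_0^*$.

For $n=k_l$, (19) gives $h_l(x_n)=2K_l^2$, $h_i(x_n)\le0$ for $i<l$, and $h_i(x_n)=4K_i^2\le K_l^2$ for $i>l$. So the minorant $h_l$ of $g_1$ is exact at $x_n$, and $x_n$ solves (1) in this case as well.

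*The estimates.* By (19), $g_1(x_N)\ge4K_{J+1}^2=4^{-J-2}$. Together with (14) and (18) this yields
$$\mathcal U(x_N)\ge\min\Big\{\frac1{4A},\ 4^{-J-2}\Big\}.\tag{20}$$
For (a) take $q=16$. Then $A\le683N$ by (13), and $4^J\le\sqrt N$.

For (b) let $a=\lceil4^\alpha\rceil\ge2\alpha$. For $k\ge a$ one has $P(k,2k)\ge k(1-\alpha/k)^k\ge k/a$. We claim that $n_l\le2aq^l$ for $0\le l\le J+1$. If this holds for $l-1$, then $k=aq^l$ satisfies $k>n_{l-1}$ and $P(k,2k)\ge q^l$. Hence either $2k\le N$ and $n_l\le2k$ by minimality, or $n_l\le N<2k$.

Now (13) gives $A\le86aq^24^J$, while $4^J\le N^{\log4/\log q}$. The assertion follows from (20) on choosing $q$ with $\log4/\log q\le\varepsilon$. □

**Remark 5:** By Remark 2, assertion (a) is sharp up to the constant. Assertion (b) covers the FISTA parameters of [2, Remark 14]. Both are worst-case statements, the problem being allowed to depend on $N$.

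**Remark 6:** Prescribed parameters do accelerate if the weights are known to be comparable. Suppose that $\kappa\ge1$ and $\kappa z_k^*-z_n^*\in C^*$ for all $k<n$. Take $Z_0=0$, $\omega=1$ and $t_n=1+(n-1)/(2\kappa)$. Then $Z_{n-1}-(S_{n-1}/\kappa)z_n^*\in C^*$ and $t_n(t_n-1)\le S_{n-1}/\kappa$, so Theorem 2.1 applies. For $\beta_{n+1}=(n-1)/(n+2\kappa)$ it gives $\mathcal U(x_n)\le2\kappa LR^2/n^2$.

## 5. Conclusions and further research

For methods based on the exact step (1) and affine extrapolation, the freedom to change the weights of $m\ge2$ convex objectives costs asymptotically a factor of order $m\log n$ in the accelerated rate. Rule (2) achieves this, whereas inertial parameters prescribed in $[0,1]$ lose the acceleration entirely in the worst case.

Some questions remain open. When $F\not\equiv0$ is allowed, the asymptotic constant in Corollary 3.1(a) is determined only up to a factor of two. For a general cone, our bounds leave a gap between the largest size of a frame and the least degree of a determinant. Theorem 4.1 does not cover prescribed parameters outside $[0,1]$. Finally, we have counted only iterations. Since the sets $\Omega_n$ make the subproblems expensive, an inexact version of Algorithm 1 would be useful.
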